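# Tight bounds on equivalence queries for learning deterministic timed automata with a fixed number of clocks

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider deterministic timed automata with $n$ locations, $m\ge2$ actions, a fixed number $k$ of clocks, constants at most $\kappa$, and any number of transitions. Given a teacher who reveals clock resets, the tree-based algorithm of Teng et al. learns them with $O(mn\kappa^{2k})$ equivalence queries. We determine how far this bound can be lowered. For $k\ge2$, an adversarial teacher makes that algorithm, with its rule for forming guards, attain the bound. Its table-based predecessor never needs more than $O(mn\kappa^{k+1})$. We then give a polynomial-time learner that knows $\kappa$ and asks $O(n\kappa^{k-1})$ equivalence queries. Finally, for $\kappa\ge6$ and $t\le n/(2k+8)$, saving a further factor of order $t$ costs $2^{\Theta(t\min(t,\kappa)\log(m+m\kappa/t))}$ membership queries, up to a polynomial factor. The lower bound is unconditional and holds for all deterministic learners. For $t\le\kappa$ the exponent is at least quadratic in $t$, whereas for finite automata it is linear.

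**Keywords** active learning, timed automata, timed classification tree, equivalence queries, lower bounds

## 1 Introduction

Active learning builds a model of a system by questioning it. In Angluin's framework [1], a membership query asks about one word, and an equivalence query asks whether a hypothesis is correct. The first can be answered by one test, while the second usually has to be approximated by many [2]. It is therefore natural to ask how few equivalence queries suffice.

For timed automata [3], learners are known for event-recording automata [4], one-clock automata [5–7], and deterministic timed automata (DTAs) with several clocks [8–10]. Waga [8] bounds the number of equivalence queries by the number of classes of a congruence, which he estimates through the number of clock regions. Verwer et al. [11] showed that DTAs cannot be identified efficiently from labelled data. Their obstacle is the length of distinguishing words, not the number of queries.

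Teng et al. learn DTAs from a powerful teacher, who also reveals resets. They first used an observation table [9] and later a timed classification tree [10]. For both algorithms they prove a bound of $mn\Lambda^2$ equivalence queries, where $\Lambda=\Theta(\kappa^k)$ bounds the number of regions. In their experiments the tree usually asks fewer queries. This leaves two questions.

**Tightness of the analysis.** Is the bound attained, and is the tree as good as the table in the worst case?

**Limits of improvement.** How many equivalence queries must any learner ask, and what does it cost to ask fewer?

For finite automata, the second question was studied by Balcázar et al. [12] and Bshouty et al. [13], whose results are the closest to ours. There, going from $n$ to about $n/t$ equivalence queries costs a number of membership queries exponential in $t$. We use the classical tools of that setting: the counterexample analysis of Rivest and Schapire [14], test suites in the style of Vasilevskii and Chow [15, 16], and combination locks [17]. Applying them directly to the region graph does not give the right answer. The reason is that a learner can wait in a location but cannot go back in time. Waiting saves a factor $\kappa$, while the lack of a way back lets $O(t)$ locations hide a key of length $t^2$.

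Throughout, $k$ is fixed, and asymptotic constants and polynomials may depend on it. As in [9, 10], the number of transitions is not restricted. Put
$$\Psi(t)=t\cdot\min(t,\kappa)\cdot\log_2(m+m\kappa/t).$$
Our contributions are as follows.

- **Worst case of the tree.** For $k\ge2$, under the rules for guards stated in Section 2.2, the tree algorithm can be forced to ask $\Omega(mn\kappa^{2k})$ equivalence queries and to build a tree of depth $\Omega(n\kappa^k)$. Both match the upper bounds of [10]. The table algorithm always asks $O(mn\kappa^{k+1})$ (Theorems 1 and 2).
- **A learner with few equivalence queries.** For every integer $t\ge1$, a learner that knows $\kappa$ needs only $\lceil n\Lambda/((4\kappa+4)t)\rceil$ equivalence queries and polynomial time multiplied by $2^{O(\Psi(t))}$ (Theorem 3). For $t=1$ it runs in polynomial time.
- **A matching lower bound.** For $\kappa\ge6$ and $t\le n/(2k+8)$, every deterministic learner needs $2^{\Omega(\Psi(t))}$ membership queries or $\Omega(n\kappa^{k-1}/t)$ equivalence queries. This holds with arbitrary hypotheses, unlimited computation, and unlimited reset information queries (Theorem 4).

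## 2 Preliminaries

Let $\Sigma$ be an alphabet of $m\ge2$ actions, $C=\{c_1,\dots,c_k\}$ the set of clocks, and $\kappa\ge1$ an integer.

### 2.1 Timed automata, regions, and lines

A *timed word* is a sequence $(\sigma_1,d_1)\cdots(\sigma_r,d_r)$, where $d_i\ge0$ is the delay before action $\sigma_i$. A *guard* is a conjunction of comparisons of a clock with an integer in $[0,\kappa]$.

**Definition 1** (DTA [3]). A timed automaton $\mathcal A=(\Sigma,L,l_0,F,C,\Delta)$ has locations $L$, initial location $l_0$, accepting locations $F$, and transitions $(l,\sigma,\phi,B,l')\in\Delta$. The clocks start at $0$ and grow with time. A transition reads $\sigma$ when the guard $\phi$ holds, and resets the clocks in $B$. In this paper a DTA is complete: every timed word has exactly one run. Its language $\mathcal L(\mathcal A)$ consists of the words whose run ends in $F$.

A *reset-clocked word* lists, for each action, the valuation at which it occurs and the clocks it resets. It is *valid* if it describes a run of $\mathcal A$. We identify a valid word with its timed word.

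A *cell* is a product of $k$ intervals chosen from $\{0\},(0,1),\{1\},\dots,\{\kappa\},(\kappa,\infty)$. Every cell is a guard. Two valuations lie in the same *region* if they lie in the same cell and order the fractional parts of the clocks that are at most $\kappa$ in the same way. There are at most $\Lambda=k!\,2^k(2\kappa+2)^k$ regions [3]. A *symbolic state* is a pair of a location and a region. A *region word* is a sequence of pairs of an action and a region.

Let $R_\infty$ be the region in which all clocks exceed $\kappa$. From any other region $R$, waiting leads to a unique next region $R^+$. Put $R_\infty^+=R_\infty$.

**Definition 2** (Lines and sources). The *line* of $R$ is the sequence $R,R^+,R^{++},\dots,R_\infty$. A *source* is a region in which some clock is $0$.

Each step along a line moves some clock to its next interval. Hence the regions of a line lie in distinct cells, and there are at most
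$$\mu=k(2\kappa+1)+1$$
of them. No source has the form $R^+$, and every region lies on the line of a source. A source is determined by one zero clock and a region of the other clocks, so the number $\lambda$ of sources satisfies
$$\lambda\le \Lambda/(4\kappa+4)=O(\kappa^{k-1}).$$

### 2.2 Learning from a powerful teacher

The learner knows $\Sigma$, $C$ and $\kappa$. The teacher holds a DTA $\mathcal A$ with at most $n$ locations and answers three kinds of queries [9].

- A *reset information query* returns the resets along a run.
- A *membership query* says whether a reset-clocked word is valid and accepted.
- An *equivalence query* says whether $\mathcal L(\mathcal H)=\mathcal L(\mathcal A)$ for a hypothesis $\mathcal H$. If not, it returns a counterexample together with its resets in $\mathcal A$.

Learning ends with a successful equivalence query. Let $h$ be the length of the longest counterexample received so far. An arithmetic operation on delays counts as one step.

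We now recall the two algorithms that Section 3 compares.

**The tree algorithm [10].** To test a reset-clocked word $\gamma$ on a region word $\xi$, the learner extends $\gamma$ validly through the regions of $\xi$ for as long as possible. The *outcome* has two parts. Its sign is positive if the whole extension exists and is accepted. Its second part lists the resets, where actions that could not be executed count as resetting all clocks. We call the negative outcome in which every action resets all clocks *blank*. Invalid words have only blank outcomes.

The internal nodes of the tree are region words, with $\epsilon$ at the root. Edges carry outcomes, and leaves are reset-clocked words. The first leaf is $\epsilon$. The operation $\mathrm{sift}(\gamma)$ follows the outcomes of $\gamma$ to a leaf. If the required edge is missing, it makes $\gamma$ a new leaf.

A *jump* from a leaf $u$ is an action $\alpha$ with a valuation and resets, and it points to $\mathrm{sift}(u\alpha)$. It has the resets of $\mathcal A$ if it can be executed after $u$, and resets all clocks otherwise. Each new leaf receives, for every action, a *zero jump* with valuation $0$. To *split* a leaf $q$ by $\xi$ and $\gamma$ is to replace it by the node $\xi$ with leaves $q$ and $\gamma$, and to sift again all jumps that pointed to $q$.

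The hypothesis has the leaves as locations and the jumps as transitions. A leaf is accepting if its word is accepted. A counterexample is scanned from the left. At position $i$, suppose the hypothesis moves from $u$ to $q$. Let $\alpha$ be a jump from $u$ with the action and region of that position, chosen valid if possible. Let $\xi$ be the region word of the rest of the counterexample.

1. *Prefix test.* The hypothesis and $\mathcal A$ must reset the same clocks at position $i$. Otherwise the jump $\alpha$ is added.
2. *Suffix test.* The leaf $q$ must have the same outcome on $\xi$ as the first $i$ actions of the counterexample. Otherwise $q$ is split by $\xi$ and $u\alpha$ if $\mathrm{sift}(u\alpha)=q$, and the jump $\alpha$ is added if not.

After the first failed test has been handled, the next hypothesis is submitted.

**The table algorithm [9].** It keeps a growing prefix-closed set of words, to which it adds all prefixes of each counterexample. Each word has a row of test results, including its acceptance. Valid words that reach the same symbolic state have equal rows. The hypothesis has the distinct rows as locations. Each stored word $\gamma\alpha$ gives a transition, with the resets of $\alpha$, from the row of $\gamma$ to that of $\gamma\alpha$.

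**Guards.** Both algorithms obtain guards from the partition function of [9]. It extends each recorded valuation upwards, with larger valuations taking priority; see Figures 3 and 4 of [10]. We use only the following two properties, which we state as assumptions. The first is the one on which the termination proofs of [9, 10] rely.

- **(G1)** A recorded transition is taken on the whole region of its valuation.
- **(G2)** Suppose the valuations recorded for a location and an action are integer points of $[0,\kappa]^k$. Then an integer point $v$ of $[0,\kappa]^k$ follows a recorded valuation that is maximal among those that are componentwise at most $v$.

## 3 Worst case of the timed classification tree

A word that cannot execute a test has a blank outcome on it. Words with many different valuations can therefore share one leaf. Our teacher makes the algorithm add $\Omega(m\kappa^k)$ jumps to this leaf, one at a time. It then causes the leaf to be replaced, so that the work starts again.

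### 3.1 The target

Let $k\ge2$, $m\ge4$, $n\ge k+6$ and $\kappa\ge4k+4$. Put
$$J=\lfloor (n-2)/(k+4)\rfloor,\qquad p=\lfloor\kappa/(2k+2)\rfloor\ge2.$$
The actions are $a,b,f$ and $m-3$ *spare* actions. The locations are $l_0$, $l_+$, and for $1\le j\le J$ the *group* $g_{j,1},\dots,g_{j,k},y_j,y'_j,z_j,z'_j$. The accepting locations are $l_+$ and all $y_j$ and $y'_j$. Every transition in the following table also requires $c_1\ge1$.

| From | Action | Further guard | Resets | To |
|---|---|---|---|---|
| $l_0$ | $a$ | $c_1=1$ | $C$ | $g_{1,1}$ |
| $g_{j,1}$, $j<J$ | $f$ | $c_1=1$ | $C$ | $g_{j+1,1}$ |
| $g_{j,i}$, $i<k$ | $a$ | | $\{c_{i+1}\}$ | $g_{j,i+1}$ |
| $g_{j,k}$ | $a$ | $c_k\in\{0,3,\dots,3p-3\}$ | $\emptyset$ | $y_j$ |
| $g_{j,k}$ | $a$ | $c_k\in\{1,4,\dots,3p-2\}$ | $\emptyset$ | $y'_j$ |
| $y_j$ | spare | $c_k<3p$ | $\emptyset$ | $y_j$ |
| $y_j$ | $b$ | | $C$ | $z_j$ |
| $g_{j,i}$ or $y'_j$ | $b$ | | $C$ | $z'_j$ |
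| $z_j$, $j>1$ | $b$ | | $C$ | $z_{j-1}$ |
| $z'_j$, $j>1$ | $b$ | | $C$ | $z'_{j-1}$ |
| $z_1$ | $f$ | | $\emptyset$ | $l_0$ |
| $z'_1$ | $f$ | | $C$ | $l_+$ |

In all other cases the automaton resets all clocks and goes to $l_0$. We write these transitions cell by cell, so that $\kappa$ is the largest constant of every clock.

All valuations used below are integer points of $[0,\kappa]^k$, and each such point is a region. Let $\nu(x)$ be the valuation after a valid word $x$. If $x$ ends in $g_{j,i}$ or $y'_j$, then the word
$$\hat x=x\,(b,1)^j(f,1)$$
is accepted. Let $\theta(x)$ be the region word of its last $j+1$ actions.

**Lemma 1.** Let $x$ be as above. Let $\gamma$ be invalid, or end in $l_0$ or in a location named $g$, $y$ or $y'$. The outcome of $\gamma$ on $\theta(x)$ is non-blank exactly when $\gamma$ is valid, ends in group $j$, and can reach $\nu(x)+1$ by waiting. In that case it is negative if $\gamma$ ends in $y_j$, and positive otherwise.

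*Proof.* If $\gamma$ is invalid or cannot reach $\nu(x)+1$, no action of the test can be executed. Otherwise all can, because $b$ always resets every clock. The $j$ actions $b$ lead to $z_1$ or $z'_1$ exactly when $\gamma$ ends in group $j$. From $z_1$ the action $f$ rejects without a reset, and from $z'_1$ it accepts. In the remaining cases it resets all clocks and rejects. □

### 3.2 The teacher

**Theorem 1** (Worst case of the tree). Let $k\ge2$, $m\ge4$, $n\ge k+6$ and $\kappa\ge4k+4$, and assume (G2). On the target above, a teacher can force the tree algorithm to ask at least $(m-3)Jp^{2k}/4=\Omega(mn\kappa^{2k})$ equivalence queries and to build a tree of depth at least $Jp^k/2=\Omega(n\kappa^k)$.

*Proof.* Every internal node below the root will have the form $\theta(x)$. By Lemma 1, invalid words and words ending in $l_0$ then sift to the leaf $\epsilon$. Because of the guard $c_1\ge1$, every zero jump resets all clocks and points to $\epsilon$. The leaf $\epsilon$ will have only zero jumps on $b$ and $f$.

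Both tests pass as long as the hypothesis follows a counterexample through leaves equal to its prefixes, using jumps equal to its actions. We will not mention such positions again.

**Phase 1: creating leaves.** Let $X$ be the set of words
$$(a,1)(f,1)^{j-1}(a,d_1)\cdots(a,d_i),\qquad 1\le j\le J,\quad 0\le i<k,\quad d_1,\dots,d_i\in\{1,\dots,p\}.$$
Such a word ends in $g_{j,i+1}$. Distinct words of one group have distinct valuations, each with a zero clock. By Lemma 1, each $x\in X$ is therefore blank on $\theta(x')$ for every other $x'\in X$.

The teacher treats the words of $X$ one at a time. Prefixes come first, and words that differ only in their last delay come in decreasing order of that delay. We maintain that the leaves are $\epsilon$ and the treated words, and that the only non-zero jumps lead to the treated words from their longest proper prefixes.

Let $x=u\alpha$ be next. It sifts to $\epsilon$. By (G2) and the chosen order, the hypothesis reads $\alpha$ with a zero jump, so it rejects $\hat x$. The teacher returns $\hat x$ twice.

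- If $\alpha$ resets only one clock, the prefix test fails at $\alpha$, and the jump $\alpha$ is added, pointing to $\epsilon$. So $\hat x$ is still rejected. The second time, the suffix test fails there, and $\epsilon$ is split by $\theta(x)$ and $x$.
- If $\alpha$ resets all clocks, the suffix test fails at $\alpha$ and causes this split first. The hypothesis still uses the zero jump and rejects $\hat x$. The second time, the jump $\alpha$ is added.

In both cases $x$ becomes a leaf and the jump $\alpha$ points to it.

**Phase 2: creating a shared leaf.** Call the $Jp^{k-1}$ words of $X$ with $i=k-1$ *channels*. For a channel $w$, write $w[d]=w\,(a,d)$. The teacher returns $w[0]$ for each channel. The target accepts this word without a reset at its last action, while the hypothesis uses a zero jump. So the jump for $w[0]$ is added. The first of these words becomes a leaf under the positive edge of the root, and the others sift to it.

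Give each channel a counter $i_w=0$, and call it *open* while $i_w<p$. The following invariant holds now and will hold before each round.

1. The nodes below the positive edge of the root are the tests $\theta(w[3i+1])$ with $i<i_w$. They form a path of blank edges ending in a leaf $u$.
2. We have $u=w^*[3i_{w^*}]$ for an open channel $w^*$, and $u$ has only zero jumps.
3. For each open channel $w$, the jump for $w[3i_w]$ exists and has the largest valuation among the $a$-jumps of $w$. These are exactly the jumps pointing to $u$.

By Lemma 1, the words $w[3i_w]$ and $w[3i_w+1]$ of an open channel are blank on all tests in item 1. Indeed, the tests of $w$ begin at $c_k\le3i_w-1$. Any other channel has a different group or different clock differences.

**Phase 3: rounds.** The teacher plays rounds while more than half of the channels are open. There are at least two channels, so at least two are open in each round. Write $i=i_{w^*}$.

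*Step 1.* For each spare action $\sigma$, return the accepted word $u\,(\sigma,0)$. The hypothesis uses a zero jump at the last action, and the prefix test fails there. A jump with valuation $\nu(u)$ and no resets is added. It is a loop at $u$, since the target's state does not change.

*Step 2.* Let $V$ be the set of points $\nu(w)+d$, where $w$ is open and $d$ is an integer with $(k+2)p\le d<(k+3)p$. Every point of $V$ is at least $\nu(u)$ and lies in $[0,\kappa]^k$. Exactly $J$ channels share each valuation $\nu(w)$, so $|V|\ge p^k/2$.

For each spare $\sigma$, go through $V$ in order of non-increasing coordinate sum. For $v=\nu(w)+d$, return $w[3i_w]\,(\sigma,d-3i_w)$. The target rejects this word and resets all clocks at its last action.

The hypothesis reaches $u$ before that action. The only $\sigma$-jumps of $u$ with valuation at most $v$ are the zero jump and the loop. By (G2) the hypothesis takes the loop and accepts, so the word is a counterexample.

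At the next-to-last position the prefix test passes. The suffix test passes too, because $u$ is blank on $(\sigma,v)$ whether or not it can reach $v$. At the last position the prefix test fails, and one jump with valuation $v$ is added, pointing to $\epsilon$. This step takes $(m-3)|V|$ equivalence queries.

*Step 3.* Let $x=w^*[3i+1]$ and return $\hat x$. By (G2) the hypothesis reads $x$ into $u$ with the correct resets. It then takes a zero jump and rejects. By Lemma 1, $u$ and $x$ have different outcomes on $\theta(x)$, so the suffix test fails at the end of $x$. Since $\mathrm{sift}(x)=u$, the leaf $u$ is split.

Neither outcome is blank, so the new node has no blank edge yet. The jumps that pointed to $u$ are now sifted again. The loops and the jump of $w^*$ stay at $u$. The jumps of the other open channels are blank on $\theta(x)$. Whichever is sifted first becomes a new leaf with only zero jumps, and the rest point to it.

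*Step 4.* Increase $i_{w^*}$ by one. If $w^*$ is still open, return $w^*[3i+2]$, which the hypothesis wrongly accepts. The prefix test fails at its last action and adds a jump to $\epsilon$. Then return $w^*[3i+3]$, which by (G2) is now wrongly rejected. The prefix test adds a jump to the new shared leaf. This restores the invariant.

Closing a channel takes $p$ rounds, so at least $Jp^k/2$ rounds are played. Each adds a node to the blank path and takes at least $(m-3)p^k/2$ equivalence queries. □

Theorem 1 concerns the algorithm as published, which does not re-test earlier counterexamples. It uses an adversarial teacher, so it does not conflict with the experiments in [10].

### 3.3 Comparison with the observation table

**Theorem 2** (Worst case of the table). Assume (G1). For every target and teacher, the table algorithm asks at most $mn\Lambda\mu+1=O(mn\kappa^{k+1})$ equivalence queries.

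*Proof.* The *type* of a valid word $\gamma\alpha$ consists of the symbolic state after $\gamma$ and the action and region of $\alpha$. This region lies on the line of the region after $\gamma$, so there are at most $mn\Lambda\mu$ types.

Suppose that every non-empty prefix of a timed word has a type already present in the table. By induction, using (G1), the hypothesis makes the same resets as the target on this word, and is always at the row of the target's symbolic state. It therefore classifies the word correctly. Hence every counterexample adds a new type. □

For $k\ge2$, the tree is thus worse than the table by a factor $\Omega(\kappa^{k-1})$ in the worst case.

## 4 Learning DTA with few equivalence queries

We treat waiting as a letter and test each hypothesis before submitting it. The table operations are standard [1, 14]. What is new is the test set and the measure of progress.

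### 4.1 Table operations and hypothesis construction

Let $\Sigma_\tau=\Sigma\cup\{\tau\}$. Words over $\Sigma_\tau$ act on the symbolic states of $\mathcal A$. The letter $\tau$ sends $(l,R)$ to $(l,R^+)$, and an action takes its transition without delay. Let $(l,R)$ be the symbolic state that $x\in\Sigma_\tau^*$ reaches from the initial one. Put $\mathrm{reg}(x)=R$, and let $\mathrm{obs}(x)$ consist of $R$ and the truth value of $l\in F$.

The learner computes $\mathrm{obs}(x)$ by choosing one delay at a time and asking for the resets after each action. This takes at most $|x|$ reset information queries and one membership query. Conversely, a timed word with its resets determines its *code* $\tau^{j_1}\sigma_1\cdots\tau^{j_r}\sigma_r$, where $j_i<\mu$ counts the changes of region during the $i$-th delay.

The learner keeps sets $S,E\subseteq\Sigma_\tau^*$, both containing $\epsilon$. Put $\mathrm{row}(x)=(\mathrm{obs}(xe))_{e\in E}$. The set $S$ is prefix-closed and its words have distinct rows. They therefore reach distinct symbolic states, so $|S|\le n\Lambda$.

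**Close.** While some $s\alpha$ with $s\in S$ and $\alpha\in\Sigma_\tau$ has a new row, add it to $S$. Afterwards, let $s\cdot\alpha$ be the word of $S$ with the row of $s\alpha$. This defines a finite automaton $M$ on $S$. Write $M(x)$ for the state that $x$ reaches from $\epsilon$. Then $M(s)=s$ for $s\in S$, and $\mathrm{reg}(s\cdot\alpha)=\mathrm{reg}(s\alpha)$. Moreover, $s\cdot\tau=s$ if $\mathrm{reg}(s)=R_\infty$.

**Refine.** Say that $M$ *passes* $x$ if $\mathrm{row}(x)=\mathrm{row}(M(x))$. Suppose that $x=\alpha_1\cdots\alpha_r$ fails in column $e$. The values
$$\mathrm{obs}\big(M(\alpha_1\cdots\alpha_i)\,\alpha_{i+1}\cdots\alpha_re\big),\qquad 0\le i\le r,$$
differ for $i=0$ and $i=r$, so two consecutive ones differ. This yields $s\in S$, a letter $\alpha$ and a word $e'$ with $\mathrm{obs}(s\alpha e')\ne\mathrm{obs}((s\cdot\alpha)e')$. Add $e'$ to $E$ and $s\alpha$ to $S$. The rows of $S$ remain distinct.

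**Hypothesis construction.** The DTA $\mathcal H_M$ has locations $S$ and initial location $\epsilon$, with acceptance read from $\mathrm{obs}$. Let $s\in S$, $\sigma\in\Sigma$, $j<\mu$ and $s'=M(s\tau^j\sigma)$. There is a $\sigma$-transition from $s$ to $s'$ whose guard is the cell of $\mathrm{reg}(s\tau^j)$. It resets the clocks that are zero in $\mathrm{reg}(s')$. All other cells receive loops. The result is deterministic, because the regions of a line lie in distinct cells.

**Lemma 2.** Let $\omega$ be a timed word. If $\mathrm{obs}(M(x))=\mathrm{obs}(x)$ for every prefix $x$ of the code of $\omega$, then $\mathcal H_M$ classifies $\omega$ correctly.

*Proof.* Let $x_i$ be the code of the first $i$ actions. We show that after these actions $\mathcal H_M$ is at $M(x_i)$ and has the same valuation as $\mathcal A$. This holds for $i=0$. If it holds for $i$, the valuation lies in $\mathrm{reg}(M(x_i))$, so the next action leads to $M(x_{i+1})$. It resets the clocks that are zero in $\mathrm{reg}(x_{i+1})$, and the valuations agree again. At the end, equal observations give equal acceptance. □

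**Definition 3** (Test set). For an integer $t\ge1$, let $T_t$ be the set of words over $\Sigma_\tau$ with at most $t\min(t,\mu)$ actions and at most $(t+1)\mu$ letters $\tau$.

**Algorithm 1:** Learning a DTA with saving factor $t$

```
S ← {ε};  E ← {ε};  W ← ∅
loop
    close the table and build M
    if M fails some word x in S·T_t ∪ W then
        refine the table with x
    else
        ask an equivalence query for H_M
        if it succeeds then return H_M
        add all prefixes of the code of the counterexample to W
```

### 4.2 Termination, correctness, and complexity

For states of $M$, write $s\preceq s'$ if $s'=M(s\tau^j)$ for some $j\ge0$. We can always take $j<\mu$. If $s\prec s'$, then $\mathrm{reg}(s')$ comes strictly later on the line of $\mathrm{reg}(s)$. So $\preceq$ is a partial order.

Let $\varphi(M)$ be the number of minimal states. The states above a given state form a chain. Hence every antichain has at most $\varphi(M)$ elements.

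**Lemma 3.** If $\mathcal H_M$ is submitted, then $\varphi(M)\le n\lambda$.

*Proof.* Let $s,s'$ be minimal states whose regions lie on the line of one source. Say $\mathrm{reg}(s')=\mathrm{reg}(s\tau^j)$ with $j<\mu$. If $s$ and $s'$ reach the same location of $\mathcal A$, then $s\tau^j$ and $s'$ have equal rows. Since $M$ passes $s\tau^j$, we get $s\preceq s'$ and hence $s=s'$. Each of the $\lambda$ sources thus accounts for at most $n$ minimal states. □

**Lemma 4.** If $\mathcal H_M$ and $\mathcal H_{M'}$ are submitted consecutively, then $\varphi(M')\ge\varphi(M)+t$.

*Proof.* Suppose that $\varphi(M')<\varphi(M)+t$. Let $S$ and $E$ be the sets for $M$. They are contained in those for $M'$, and both automata pass all words of $ST_t$. Comparing rows on $E$ gives
$$M'(x)=M'(x')\ \Longrightarrow\ M(x)=M(x')\qquad\text{for all }x,x'\in ST_t.\tag{1}$$

The *level* of a state $y$ of $M'$ is the least number of actions in a word $v$ such that $y=M'(sv)$ for some $s\in S$. Reading $\tau$ never increases the level. Call $(s,v)$ *economical* if the number of actions in $v$ equals the level of $M'(sv)$, and $M'$ reads no $\tau$ of $v$ in a state with region $R_\infty$. Every state is reached by an economical pair. Replacing $v$ by a prefix keeps a pair economical.

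**Claim.** If $(s,v)$ is economical, then $v$ has at most $(t-1)\min(t,\mu)$ actions and at most $t(\mu-1)$ letters $\tau$.

We use induction on $|v|$. Let $v$ have $r$ actions, let $v_i$ be its prefix ending with the $i$-th action, and put $y_i=M'(sv_i)$. The state $y_i$ has level $i$, so these states are distinct. The induction hypothesis, applied to $v_i$ without its last letter, shows that $v_i\tau^j\in T_t$ for all $j<\mu$.

Let $P\subseteq S$ be the set of minimal states of $M$, regarded as states of $M'$. It is an antichain in $M'$. Indeed, if $s_2=M'(s_1\tau^j)$ with $s_1,s_2\in P$, then (1) gives $s_2=M(s_1\tau^j)$, so $s_1=s_2$.

Next, each $y_i$ is incomparable in $M'$ with each $s_2\in P$. We cannot have $s_2\preceq y_i$, because $y_i$ has positive level. Suppose that $y_i\prec s_2$, so that $M'(sv_i\tau^j)=s_2$ for some $j<\mu$. By (1), $M(sv_i\tau^j)=s_2$, and minimality gives $M(sv_i)=s_2$. Both automata pass $sv_i$, so $y_i$ and $s_2$ have the same region. This contradicts $y_i\prec s_2$.

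Thus $P$, together with any antichain among the $y_i$, is an antichain of $M'$. It follows that *every antichain among the $y_i$ has at most $t-1$ elements*. We apply this three times.

First, the $y_i$ whose regions are sources are minimal, so there are at most $t-1$ of them. Cut the sequence $y_1,\dots,y_r$ just before each of them, obtaining at most $t$ blocks. An action that does not lead to a source resets no clock and leaves the region unchanged. So the actions that lead to sources cut $v$ into at most $t$ pieces, in each of which the region only advances along a line. Each $\tau$ advances it strictly. Hence $v$ has at most $t(\mu-1)$ letters $\tau$.

Second, each block is an antichain. Let $i<i'$ lie in one block. The relation $y_i\preceq y_{i'}$ is impossible because $y_{i'}$ has the higher level. The relation $y_{i'}\prec y_i$ is impossible because the region of $y_{i'}$ is not earlier than that of $y_i$. Hence $r\le t(t-1)$.

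Third, the $y_i$ whose regions have a given distance from $R_\infty$ form an antichain. Hence $r\le\mu(t-1)$. This proves the claim.

For each state $y$ of $M'$, choose an economical pair $(s,v)$ reaching it. Put $x_y=sv$ and $\pi(y)=M(x_y)$. By the claim, $x_y$ and all $x_y\alpha$ with $\alpha\in\Sigma_\tau$ lie in $ST_t$. By (1), $\pi(M'(x))=M(x)$ for all $x\in ST_t$. Therefore
$$\pi(\epsilon)=\epsilon,\qquad \pi(y\cdot\alpha)=M(x_y\alpha)=\pi(y)\cdot\alpha,\qquad \mathrm{obs}(\pi(y))=\mathrm{obs}(x_y)=\mathrm{obs}(y).$$
So $\mathrm{obs}(M(x))=\mathrm{obs}(M'(x))$ for every word $x$. But $M'$ passes all prefixes of the code of the counterexample to $\mathcal H_M$. By Lemma 2, $\mathcal H_M$ classifies that word correctly, a contradiction. □

**Theorem 3** (Upper bound). Fix $k\ge1$. Given $\kappa$ and an integer $t\ge1$, Algorithm 1 returns a DTA for $\mathcal L(\mathcal A)$ with $k$ clocks and at most $n\Lambda$ locations. It asks at most $\lceil n\lambda/t\rceil$ equivalence queries. Its running time and its numbers of other queries are at most $\mathrm{poly}(n,m,\kappa,h)\cdot2^{O(\Psi(t))}$.

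*Proof.* The first submitted automaton has $\varphi\ge1$. By Lemmas 3 and 4, there are at most $1+\lfloor(n\lambda-1)/t\rfloor=\lceil n\lambda/t\rceil$ equivalence queries. Every other iteration enlarges $S$, so there are at most $n\Lambda$ of those. The algorithm therefore stops, and it stops only with a correct hypothesis.

We have $|E|\le|S|\le n\Lambda$. Each new column extends an old one by a suffix of a word of $ST_t\cup W$. The total work is thus polynomial in $n$, $m$, $\kappa$, $h$ and $|T_t|$.

Put $r=t\min(t,\mu)$ and $r'=(t+1)\mu$. Every word of $T_t$ is a prefix of a word with exactly $r$ actions and $r'$ letters $\tau$. Hence
$$|T_t|\le(r+r'+1)\binom{r+r'}{r}m^r\le2\big(3(1+r'/r)\big)^{2r}m^r.$$
Since $\mu\le4k\kappa$, we have $r\le4kt\min(t,\kappa)$ and $1+r'/r\le8k(1+\kappa/t)$. As $m\ge2$, this gives $\log_2|T_t|=O(\Psi(t))$. □

For $t=1$ the learner runs in polynomial time and asks $O(n\kappa^{k-1})$ equivalence queries. With one clock it asks at most $n$, whatever $m$ and $\kappa$ are.

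## 5 Lower bound for all learners

Lemma 4 has to allow paths of about $t^2$ actions whose states contain no antichain of size $t$. We now show that such paths occur. A run can pass through the same locations many times, each time at smaller clock values than before.

Let $k\ge1$, $\kappa\ge6$ and $1\le t\le n/(2k+8)$. In this section put
$$J=\Big\lfloor\frac{n}{(2k+8)t}\Big\rfloor,\qquad \rho=\min\big(t,\lfloor\kappa/6\rfloor\big),\qquad \beta=\Big\lfloor\frac{\kappa}{6\rho}\Big\rfloor.$$
Note that $\beta=1$ if $\rho<t$. A *position* is a pair $(r,i)$ with $1\le r\le\rho$ and $1\le i\le t$. Its *window* is the set of integers
$$\{(z-1)\beta,\dots,z\beta-1\},\qquad\text{where } z=z(r,i)=\lceil i\rho/t\rceil+2(\rho-r).$$
All windows lie in $[0,\kappa/2)$.

**The skeleton.** The skeleton is a DTA with a final location, a dead location, and $J$ groups. Each group has locations $s_1,\dots,s_k$, $p_1,\dots,p_\rho$ and $q_2,\dots,q_t$, and $\rho-1$ *refresh chains* of $k$ locations each. Write $s_{k+1}=p_1$. The initial location is $s_1$ of the first group. The following transitions exist for every action.

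1. From $s_1$, the guard $c_1=1$ leads to $s_1$ of the next group, if there is one, and resets all clocks. The guard $c_1=0$ leads to $s_2$ without a reset.
2. From $s_i$ with $2\le i\le k$, any integer value of $c_1$ up to $\kappa/2$ leads to $s_{i+1}$ and resets $c_i$.
3. The *step* $(r,i)$ starts in $p_r$ if $i=1$, and in $q_i$ otherwise. It requires $c_k$ to lie in the window of $(r,i)$, and resets nothing. It leads to $q_{i+1}$ if $i<t$, to the $r$-th refresh chain if $i=t$ and $r<\rho$, and to the final location if $(r,i)=(\rho,t)$.
4. The $i$-th transition of the $r$-th refresh chain requires $c_i=\kappa$ and resets $c_i$. The last one leads to $p_{r+1}$.

In all other cases the skeleton resets all clocks and goes to the dead location. It is deterministic because, for fixed $i$, the windows of different $r$ are disjoint.

A run enters $p_1$ with an integer valuation satisfying $\kappa/2\ge c_1\ge\dots\ge c_k=0$. We call this its *offset*, and every such valuation occurs. A refresh chain resets each clock exactly $\kappa$ time units after its previous reset, so it restores the offset. At every step, the valuation is therefore the offset plus the value of $c_k$. This is an integer point of $[0,\kappa]^k$, from which a guard can read the offset.

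**Locks and keys.** A *lock* is a pair of a group and an offset. A step taken with action $\sigma$ *presents* the symbol $(\sigma,c_k\bmod\beta)$. A *key* assigns a symbol to every position. The numbers of locks and keys are
$$N=J\binom{\lfloor\kappa/2\rfloor+k-1}{k-1}=\Theta(n\kappa^{k-1}/t),\qquad K=(m\beta)^{\rho t}.$$
A timed word *spells* a key for a lock if its run reaches the final location through that group and offset, and every step presents the key's symbol for its position.

**Lemma 5.** Every timed word spells at most one key, for at most one lock. Every key is spelled for every lock by a word of length at most $n^2$.

*Proof.* The run determines the lock. Suppose that step $(r,i)$ is followed by step $(r',i+1)$. No clock is reset between them, so $z(r',i+1)\ge z(r,i)$. Since $\rho\le t$, the two ceilings differ by at most one. Thus $2(r'-r)\le1$, that is, $r'\le r$. After step $(r,t)$ with $r<\rho$, the next step is $(r+1,1)$.

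In the lexicographic order of positions, a run therefore never advances by more than one place. To reach the final location it must go from $(1,1)$ to $(\rho,t)$. So it visits every position, and this determines the key.

Conversely, we can present any key by visiting the positions in order. If $\rho=t$, the windows of $(r,1),\dots,(r,t)$ strictly increase. If $\rho<t$, they are single points that do not decrease. Each refresh chain can be completed because $\kappa\ge c_1\ge\dots\ge c_k$ at its start. The word has length at most $J-1+\rho(t+k)\le n^2$. □

Let $G$ be a partial map from locks to keys. The target $\mathcal A_G$ is the skeleton with one extra bit in its locations. The bit is initially set. It is cleared at any step whose lock has no key or whose symbol differs from that of the key. Only the final location with the bit set accepts.

Thus $\mathcal A_G$ accepts exactly the words that spell $G(\ell)$ for some lock $\ell$. Its resets do not depend on $G$. It has at most $2(J(k+2)t+2)\le n$ locations.

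**Theorem 4** (Lower bound). Let $k\ge1$, $m\ge2$, $\kappa\ge6$ and $1\le t\le n/(2k+8)$. For every deterministic learner there are a target $\mathcal A_G$ and a teacher such that the learner asks at least $K\ge2^{\Psi(t)/60}$ membership queries or receives $N$ counterexamples. Until then, all counterexamples have length at most $n^2$. This holds even if hypotheses are arbitrary timed languages and reset information queries are free.

*Proof.* The teacher numbers the locks and starts with the empty map $G$. It answers reset information and membership queries according to the current $\mathcal A_G$.

Consider the $i$-th equivalence query, with $i\le N$, and suppose that fewer than $K$ membership queries have been asked. By Lemma 5, some key has not been spelled for the $i$-th lock by any of them. Let $\omega$ be a word of length at most $n^2$ that spells this key for this lock.

- If the hypothesis accepts $\omega$, the teacher leaves the lock without a key for good.
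- If the hypothesis rejects $\omega$, the teacher gives the lock this key.

In both cases it returns $\omega$, which is a counterexample. All earlier answers remain true: resets do not depend on $G$, no membership query spelled this key for this lock, and earlier counterexamples belong to other locks. Once either limit is reached, the teacher fixes $G$. The whole interaction is consistent with $\mathcal A_G$.

It remains to estimate $K$. We have $\rho\ge\min(t,\kappa)/12$ and $\beta\ge\max(1,\kappa/(12t))$. So $m+m\kappa/t\le13m\beta\le(m\beta)^5$, and $\log_2K=\rho t\log_2(m\beta)\ge\Psi(t)/60$. □

**Corollary 1** (Trade-off). Fix $k$, and let $m\ge2$, $\kappa\ge6$ and $1\le t\le n/(2k+8)$. With a budget of $N=\Theta(n\kappa^{k-1}/t)$ equivalence queries, a deterministic learner needs $2^{\Omega(\Psi(t))}$ membership queries in the worst case, and $\mathrm{poly}(n,m,\kappa,h)\cdot2^{O(\Psi(t))}$ suffice.

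*Proof.* A learner within the budget receives fewer than $N$ counterexamples, so Theorem 4 gives the lower bound. For the upper bound, choose an integer $c$, depending only on $k$, with $n\lambda/(ct)\le N$. Apply Theorem 3 with $ct$ in place of $t$, and note that $\Psi(ct)\le c^2\Psi(t)$. □

**Corollary 2** (Polynomial learners). Fix $k$ and a deterministic learner whose number of membership queries is at all times polynomial in $n,m,\kappa,h$. For all sufficiently large $n$ and $\kappa$ with $n\le m\kappa$, it needs $\Omega(n\kappa^{k-1})$ equivalence queries in the worst case. The constant depends on $k$ and on the polynomial.

*Proof.* While $h\le n^2$, the learner asks at most $(m\kappa)^c$ membership queries for some constant $c$. Fix $t$ with $t^2>120c$. For $\kappa\ge t^2$ we have $\Psi(t)\ge(t^2/2)\log_2(m\kappa)$, so $K>(m\kappa)^c$. Theorem 4 now forces $N$ counterexamples. □

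## 6 Illustrative case

Take one clock, $\kappa=18$ and $t=3$. Then $\rho=3$ and $\beta=1$, and the steps require the following clock values.

| | From $p_r$ | From $q_2$ | From $q_3$ |
|---|---|---|---|
| $r=1$ | 4 | 5 | 6 |
| $r=2$ | 2 | 3 | 4 |
| $r=3$ | 0 | 1 | 2 |

The location $q_2$ checks three different symbols of the key, at clock values 5, 3 and 1. In the first pass it is entered at value 4, when the last two checks are already out of reach. The only way to enter it earlier is to finish the pass and reset the clock. In the second pass a word may wait in $q_2$ until value 5, but this only returns it to the first pass.

All nine symbols must therefore be presented, and one membership query tests at most one of the $m^9$ keys. In general, with $\kappa=6t$, the same construction hides $t^2$ symbols in $O(t)$ locations.

## 7 Conclusion

For a fixed number $k\ge2$ of clocks and the stated rules for guards, the bound $mn\Lambda^2$ is tight for the tree algorithm but not for the table algorithm. A polynomial-time learner can lower it to $O(n\kappa^{k-1})$. This is optimal among deterministic polynomial learners when $n$ and $\kappa$ are large and $n\le m\kappa$, and Corollary 1 gives the price of further savings. We have not determined the optimal dependence on $k$, nor the trade-off for targets with few transitions.
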